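\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Desc}{\mathcal{D}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp singular value bounds for convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far a given matrix can move the statistical dimension of a convex cone. Amelunxen, Lotz and Walvin showed that the increase is at most by a factor of the squared Renegar condition number. We replace their estimate by a water-filling formula in all the singular values and the cone-restricted singular value. For every injective matrix $A$, the formula describes the set of all pairs $(\delta(C),\delta(AC))$ up to an error of one in each coordinate. This gives worst-case optimal sampling bounds for composite regularizers, which remain informative for ill-conditioned operators such as finite differences. The proofs use Gaussian interpolation, the Poincar\'e inequality and ellipsoidal cones.
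\end{abstract}

\section{Introduction}
A structured signal $x_0\in\R^n$ can often be reconstructed from $m<n$ linear measurements by solving
\begin{equation}\label{eq:problem}
 \text{minimize}\quad f(x)\quad\text{subject to}\quad \Omega x=\Omega x_0,
\end{equation}
where $\Omega\in\R^{m\times n}$ and $f$ is a convex function adapted to the structure. For Gaussian $\Omega$, the number of measurements needed is well understood for basic regularizers such as the $\ell_1$-norm. Many regularizers, however, are compositions $f(x)=h(Dx)$ of a basic one with a matrix. The question we address is how much the matrix can cost. In geometric terms, we ask by how much a linear map can enlarge a convex cone.

\subsection{Statistical dimension and condition numbers}
The \emph{statistical dimension} of a closed convex cone $C\subseteq\R^n$ is $\delta(C)=\E\|\Pi_C(g)\|^2$, where $\Pi_C$ is the Euclidean projection onto $C$ and $g$ is a standard Gaussian vector. Let $\Desc(f,x_0)$ be the closure of the cone of directions $y$ with $f(x_0+\tau y)\le f(x_0)$ for some $\tau>0$, and put $\delta(f,x_0)=\delta(\Desc(f,x_0))$. For Gaussian $\Omega$, Problem~\eqref{eq:problem} passes from failure to success at $m=\delta(f,x_0)+O(\sqrt n)$; see \cite[Theorem II]{ALMT}, and also \cite{CRPW}. If $D$ is invertible, then $\Desc(f,x_0)=D^{-1}\Desc(h,Dx_0)$. This leads to the comparison of $\delta(AC)$ with $\delta(C)$.

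For $A\in\R^{p\times n}$, let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $A^TA$, and set $\sigma_i=0$ for $i>n$. For $C\ne\{0\}$, the primal and dual restricted singular values are
\[
 \sigma_C(A)=\min_{x\in C,\ \|x\|=1}\|Ax\|,\qquad
 \sigma_C^*(A)=\min_{y\in\R^p,\ \|y\|=1}\|\Pi_C(A^Ty)\|,
\]
and \emph{Renegar's condition number} is $\Ren_C(A)=\sigma_1/\max\{\sigma_C(A),\sigma_C^*(A)\}$. Building on~\cite{AL}, Amelunxen, Lotz and Walvin \cite[Theorem A]{ALW} proved that
\begin{equation}\label{eq:ALW}
 \delta(AC)\le \Ren_C(A)^2\,\delta(C).
\end{equation}
For injective $A$ with condition number $\kappa=\sigma_1/\sigma_n$, they also obtained $\kappa^{-2}\delta(C)\le\delta(AC)\le\kappa^2\delta(C)$ and, by polarity,
\begin{equation}\label{eq:ALWpolar}
 \delta(AC)\le\kappa^{-2}\delta(C)+(1-\kappa^{-2})\,n.
\end{equation}

Bounds of this type occur for $\ell_1$-analysis in~\cite{KR} and for $\ell_1$-synthesis in \cite[Section 4.1]{MBKW}. More recently, Ky \cite[Proposition 5.5]{Ky} used the extreme values of $\|Ax\|$ on the unit vectors of $C$ to compare $\delta(AC)$ with an anisotropic Gaussian width. Finer estimates exist for special cones, see for instance \cite{GKM} and \cite[Section 4.2]{MBKW}. For a general cone, \eqref{eq:ALW} and \eqref{eq:ALWpolar} are the best comparisons of $\delta(AC)$ with $\delta(C)$ that we know of in the literature. One large singular value is enough to make both of them uninformative.

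\subsection{Main results - upper bounds}
For $a>0$ define an increasing bijection of $[0,1]$ by
\[
 \varphi_a(u)=\frac{a^2u}{1+(a^2-1)u}.
\]
For $\mathbf a=(a_1,\dots,a_n)\in[1,\infty)^n$ and $0\le d\le n$, let
\begin{equation}\label{eq:U}
 U_{\mathbf a}(d)=\max\Big\{\sum_{i=1}^n\varphi_{a_i}(u_i)\ :\ u\in[0,1]^n,\ \sum_{i=1}^nu_i=d\Big\}.
\end{equation}
The function $U_{\mathbf a}$ is increasing and concave, and is evaluated by a one-dimensional search (Lemma~\ref{le:water}).

\begin{bigthm}\label{thm:A}
Let $C\subseteq\R^n$ be a nonzero closed convex cone, $A\in\R^{p\times n}$, and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\sigma_C(A)\ge\lambda$, then
\begin{equation}\label{eq:main}
 \delta(AC)\le U_{\mathbf a}(\delta(C)),\qquad a_i=\max\{\sigma_i/\lambda,\,1\}.
\end{equation}
In particular, for every $\tau\ge\lambda$,
\begin{equation}\label{eq:tau}
 \delta(AC)\le\frac{\tau^2}{\lambda^2}\,\delta(C)+\sum_{i:\,\sigma_i>\tau}\frac{(\sigma_i-\tau)^2}{\sigma_i^2-\lambda^2}.
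\end{equation}
\item[(b)] If $\sigma_C(A)\ge\lambda$, then for all integers $0\le k\le n$ and $\ell\ge\delta(C)$,
\begin{equation}\label{eq:window}
 \delta(AC)\le k+\lambda^{-2}\sum_{i=k+1}^{k+\ell}\sigma_i^2.
\end{equation}
\item[(c)] If $\sigma_C^*(A)\ge\lambda$, then $AC=\R^p$ and $\delta(C)\ge\lambda^2\sum_{i=1}^p\sigma_i^{-2}$.
\end{enumerate}
\end{bigthm}

Part (a) is the main inequality. The choice $\lambda=\sigma_C(A)$, $\tau=\sigma_1$ in \eqref{eq:tau} gives the primal case of \eqref{eq:ALW}. Since $\varphi_a(u)<a^2u$ for $a>1$ and $u>0$, the bound \eqref{eq:main} is strictly smaller whenever $\sigma_1>\lambda$. It also contains \eqref{eq:ALWpolar}, see Remark~\ref{re:polar}. Part (c) improves the dual case of \eqref{eq:ALW}, replacing $\sigma_1^2$ by the harmonic mean of $\sigma_1^2,\dots,\sigma_p^2$.

\begin{example}
Every summand in \eqref{eq:tau} is at most one. A singular value above the threshold therefore costs at most one dimension, regardless of its size. For $\tau=\lambda$ the multiplicative factor disappears:
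\[
 \delta(AC)-\delta(C)\le\sum_{i:\,\sigma_i>\lambda}\frac{\sigma_i-\lambda}{\sigma_i+\lambda}.
\]
If $k$ singular values equal $R\lambda>\lambda$ and the others are at most $\lambda$, then $\delta(AC)\le\delta(C)+k\frac{R-1}{R+1}$, whereas \eqref{eq:ALW} gives $R^2\delta(C)$.
\end{example}

\subsection{Main results - optimality}
The second theorem shows that Theorem~\ref{thm:A} is sharp for each individual matrix.

\begin{bigthm}\label{thm:B}
Let $A\in\R^{p\times n}$. All cones below are closed convex cones in $\R^n$.
\begin{enumerate}
\item[(a)] Suppose that $A$ is injective. Put $\mathbf a^+=(\sigma_i/\sigma_n)_{i\le n}$, $\mathbf a^-=(\sigma_1/\sigma_i)_{i\le n}$, and
\[
 \mathcal S_A=\{(d,e)\in[0,n]^2:\ e\le U_{\mathbf a^+}(d),\ d\le U_{\mathbf a^-}(e)\}.
\]
Then $(\delta(C),\delta(AC))\in\mathcal S_A$ for every cone $C$. Conversely, for every $(d,e)\in\mathcal S_A$ there is a cone $C$ with
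\[
 |\delta(C)-d|\le1,\qquad|\delta(AC)-e|\le1.
\]
\item[(b)] Let $\lambda>0$ satisfy $\sigma_n\le\lambda<\sigma_1$, let $\mathbf a$ be as in \eqref{eq:main}, and put
\[
 r=\#\{i:\sigma_i>\lambda\},\qquad d_*=\sum_{i=1}^r\frac{\lambda}{\sigma_i+\lambda}.
\]
For every $d\in[0,d_*]$ there is a cone $C$ with
\[
 \sigma_C(A)=\lambda,\qquad|\delta(C)-d|\le1,\qquad|\delta(AC)-U_{\mathbf a}(d)|\le1.
\]
If moreover $\sigma_1\ge\sqrt2\,\lambda$, then for every integer $\ell\ge d_*$ there is a cone $C$ with
\[
 \sigma_C(A)\ge\lambda,\qquad\delta(C)\le\ell+1,\qquad
 \delta(AC)\ge\frac14\Big(r+\lambda^{-2}\sum_{i=r+1}^{r+\ell}\sigma_i^2\Big)-\frac12 .
\]
\item[(c)] If $p<n$ and $0<\lambda\le\sigma_p$, there is a cone $C$ with $\sigma_C^*(A)\ge\lambda$ and $\delta(C)\le1+\lambda^2\sum_{i=1}^p\sigma_i^{-2}$.
\end{enumerate}
\end{bigthm}

For regularizers the results take the following form. Redundant analysis operators are allowed.

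\begin{corollary}\label{cor:reg}
Let $f(x)=h(Dx)$, where $D\in\R^{p\times n}$ has singular values $s_1\ge\dots\ge s_n>0$ and $h$ is a proper convex function that is finite at $Dx_0$. Let $L>0$ satisfy $\|Dx\|\le L\|x\|$ on $\Desc(f,x_0)$; one can always take $L=s_1$. Then
\[
 \delta(f,x_0)\le U_{\mathbf a}\big(\min\{n,\delta(h,Dx_0)\}\big),\qquad a_i=\max\{L/s_i,\,1\}.
\]
If $p=n$ and $L=s_1$, then for every $d\in[0,n]$ there is a finite convex $h$ with $|\delta(h,Dx_0)-d|\le1$ and $|\delta(f,x_0)-U_{\mathbf a}(d)|\le1$.
\end{corollary}

The running example of \cite{ALW} is the finite difference matrix
\begin{equation}\label{eq:diff}
 Dx=(x_2-x_1,\dots,x_n-x_{n-1},-x_n)^T.
\end{equation}
Its condition number has order $n$, so \eqref{eq:ALWpolar} only gives $n-O(1/n)$. Corollary~\ref{cor:reg} gives an explicit nontrivial curve.

\begin{corollary}\label{cor:tv}
Let $f(x)=h(Dx)$ with $D$ as in \eqref{eq:diff} and $h$ as above, and let $0<\beta<\pi/2$. Then
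\[
 \delta(h,Dx_0)\le\frac{2n+1}{\pi}(\beta-\sin\beta)
 \quad\Longrightarrow\quad
 \delta(f,x_0)\le\frac{2n+1}{\pi}\tan\frac\beta2 .
\]
For fixed $\beta$ and $n\to\infty$, there are functions $h$ for which both inequalities are equalities up to $o(n)$.
\end{corollary}

In particular, if $\delta(h,Dx_0)=o(n)$, then $\delta(f,x_0)\le(1+o(1))\big(3n^2\delta(h,Dx_0)/\pi^2\big)^{1/3}$. Composition with finite differences thus preserves a sublinear sampling rate for every convex regularizer.

\subsection{Scope and limits}
The error in Theorem~\ref{thm:B}(a) concerns both coordinates, which matters where $U_{\mathbf a^+}$ is steep. Applying the theorem at $d-1$ and using concavity gives, for $1\le d\le n$,
\[
 (1-1/d)\,U_{\mathbf a^+}(d)-1\le\sup\{\delta(AC):\delta(C)\le d\}\le U_{\mathbf a^+}(d).
\]
When a restricted singular value $\lambda>\sigma_n$ is prescribed, we have this precision only for $d\le d_*$. That range includes all cases in which $U_{\mathbf a}(d)\le r/2$. Beyond it, we only show that \eqref{eq:window} is sharp up to a factor of four, assuming $\sigma_1\ge\sqrt2\lambda$.

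\subsubsection{A note on particular cones}
Optimality refers to the worst cone of a given statistical dimension, and a particular cone can behave better. For $h=\|\cdot\|_1$ and signals with few jumps, the total variation bounds of \cite{CX,GMS} are stronger than Corollary~\ref{cor:tv}.

\subsubsection{A note on random projections}
Theorem B of \cite{ALW} aims to reduce the influence of extreme singular values by projecting $A$ onto a random subspace. Its version for the classical condition number conflicts with Theorem~\ref{thm:B} above, and Remark~\ref{re:proj} gives a counterexample to that version as stated. Our proofs use no result of \cite{ALW}.

\subsubsection{A note on methods}
The proof of \eqref{eq:ALW} in \cite{ALW} first compares two norms and then, by Slepian's inequality, two Gaussian processes. We use the interpolation method that underlies Slepian's inequality, but move the norm and the covariance simultaneously. Gaussian integration by parts was applied to cone projections in \cite{MW,GNP}. Paying for the leading singular directions by their number, as in \eqref{eq:window}, is the idea of covariance splitting \cite{KZSS}.

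\subsection{Organisation of the paper}
Section~\ref{sec:phi} introduces the functional along which we interpolate. Theorem~\ref{thm:A} is proved in Section~\ref{sec:images}. Section~\ref{sec:ell} estimates the statistical dimension of ellipsoidal cones and deduces Theorem~\ref{thm:B}. The corollaries are proved in Section~\ref{sec:app}.

\section{A two-parameter statistical dimension}\label{sec:phi}
We use the following standard facts \cite[Section 3]{ALMT}. The statistical dimension is invariant under isometric embeddings, monotone under inclusion, additive on products, and equal to the dimension on subspaces. The polar cone $C^\circ$ satisfies $\delta(C)+\delta(C^\circ)=n$. For a Lipschitz function $\phi\colon\R^n\to\R$ we have Gaussian integration by parts, $\E[g_i\phi(g)]=\E[\partial_i\phi(g)]$, and the Gaussian Poincar\'e inequality, $\Var\phi(g)\le\E\|\nabla\phi(g)\|^2$; for the latter see \cite[Chapter 3]{BLM}. We write $\one=(1,\dots,1)$ and $t_+=\max\{t,0\}$. Inequalities between vectors are meant coordinatewise.

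Expanding the squared distance from $z$ to $C$ gives
\begin{equation}\label{eq:var}
 \|\Pi_C(z)\|^2=\max_{x\in C}\big\{2\ip zx-\|x\|^2\big\}.
\end{equation}
We now let the covariance of $z$ and the quadratic form vary independently. For $v\in[0,\infty)^n$ and $w\in(0,\infty)^n$, define
\[
 F_w(z)=\max_{x\in C}\Big\{2\ip zx-\sum_iw_ix_i^2\Big\},\qquad
 \Phi(v,w)=\E F_w(\sqrt{v_1}g_1,\dots,\sqrt{v_n}g_n).
\]
By \eqref{eq:var}, with $W=\diag(w)$ and $t\ge0$,
\begin{equation}\label{eq:ends}
 \Phi(t^2\one,\one)=t^2\delta(C),\qquad\Phi(w,w)=\delta(W^{1/2}C).
\end{equation}
The maximizer in $F_w(z)$ is unique and equals
\[
 x_w(z)=W^{-1/2}\,\Pi_{W^{1/2}C}(W^{-1/2}z).
\]

\begin{lemma}\label{le:deriv}
The function $\Phi$ is continuous, and it is continuously differentiable where $v,w>0$. At such a point let $X=x_w(\sqrt{v_1}g_1,\dots,\sqrt{v_n}g_n)$, and put
\[
 \mu=\E X,\qquad V_i=\Var X_i,\qquad N_i=\partial\Phi/\partial v_i.
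\]
Then:
\begin{enumerate}
\item[(a)] $\mu\in C$ and $\partial\Phi/\partial w_i=-\mu_i^2-V_i$;
\item[(b)] $0\le N_i\le1/w_i$;
\item[(c)] $V_i\ge v_iN_i^2$;
\item[(d)] if $v\le cw$ for a number $c$, then $V_i\le cN_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximizer is unique and satisfies $\|x_w(z)\|\le\|z\|/\min_iw_i$, so it depends continuously on $(z,w)$. By the envelope theorem, $F$ is continuously differentiable in $(z,w)$, with
\[
 \partial F/\partial z_i=2x_w(z)_i,\qquad\partial F/\partial w_i=-x_w(z)_i^2.
\]
The bound on $x_w$, together with $0\le F_w(z)\le\|z\|^2/\min_iw_i$, allows us to take limits and derivatives under the expectation. This gives the regularity of $\Phi$, the formula in (a), and
\begin{equation}\label{eq:N}
 N_i=v_i^{-1/2}\,\E[g_iX_i].
\end{equation}
Since $X$ takes values in the closed convex set $C$, we have $\mu\in C$. By Cauchy--Schwarz, $(\E[g_iX_i])^2\le\Var X_i$, which is (c).

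The projection onto a closed convex cone $K$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\|\Pi_K(\cdot)\|^2$. Its Jacobian is therefore almost everywhere symmetric, with eigenvalues in $[0,1]$. Hence the Jacobian $J$ of $z\mapsto x_w(z)$ is almost everywhere symmetric and satisfies
\[
 0\preceq J\preceq W^{-1},\qquad JWJ\preceq J.
\]
Integration by parts in \eqref{eq:N} gives $N_i=\E J_{ii}$, and (b) follows. If $v\le cw$, the Poincar\'e inequality gives
\[
 V_i\le\E\sum_jv_jJ_{ij}^2\le c\,\E(JWJ)_{ii}\le c\,\E J_{ii}=cN_i.\qedhere
\]
\end{proof}

Integrating (b), and using continuity at the boundary, we obtain
\begin{equation}\label{eq:lip}
 0\le\Phi(v',w)-\Phi(v,w)\le\sum_i\frac{v_i'-v_i}{w_i}\qquad(0\le v\le v').
\end{equation}
Comparing both $v$ and $t^2\one$ with their coordinatewise maximum gives, for all $v\ge0$ and $t\ge0$,
\begin{equation}\label{eq:start}
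 \Phi(v,\one)\le t^2\delta(C)+\sum_i(v_i-t^2)_+.
\end{equation}

\section{Linear images of cones}\label{sec:images}

\subsection{The water-filling formula}
For $a\ge1$ and $t>0$ let
\[
 \psi_a(t)=\max_{0\le u\le1}\{\varphi_a(u)-t^2u\}.
\]
Clearly $\psi_1(t)=(1-t^2)_+$. For $a>1$, the function $\varphi_a$ is strictly concave, with derivative $a^2/(1+(a^2-1)u)^2$. The maximizer $u_a(t)$ and the maximum are therefore
\begin{equation}\label{eq:psi}
 \big(u_a(t),\psi_a(t)\big)=
 \begin{cases}
 (1,\ 1-t^2), & t\le1/a,\\[1mm]
 \Big(\dfrac{a/t-1}{a^2-1},\ \dfrac{(a-t)^2}{a^2-1}\Big), & 1/a\le t\le a,\\[3mm]
 (0,\ 0), & t\ge a.
 \end{cases}
\end{equation}
With $\bar t=\max\{t,1/a\}$, the three cases combine to
\begin{equation}\label{eq:psi2}
 \psi_a(t)=\bar t^{\,2}-t^2+\frac{(a-\bar t\,)_+^2}{a^2-1}.
\end{equation}
This also holds for $a=1$ if the last term is omitted.

\begin{lemma}\label{le:water}
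For $\mathbf a\in[1,\infty)^n$ and $0\le d\le n$,
\begin{equation}\label{eq:dual}
 U_{\mathbf a}(d)=\min_{t>0}\Big\{t^2d+\sum_i\psi_{a_i}(t)\Big\}.
\end{equation}
Let $d_*=\sum_{a_i>1}1/(a_i+1)$. If $d\le d_*$, then \eqref{eq:U} has a maximizer with $u_i=0$ whenever $a_i=1$. Moreover, $U_{\mathbf a}(d_*)=\sum_{a_i>1}a_i/(a_i+1)$.
\end{lemma}

\begin{proof}
Every feasible $u$ and every $t>0$ satisfy $\sum_i\varphi_{a_i}(u_i)\le t^2d+\sum_i\psi_{a_i}(t)$. Equality holds if each $u_i$ is a maximizer for $\psi_{a_i}(t)$. It thus suffices to find $t$ and such maximizers with sum $d$.

Let $r=\#\{i:a_i>1\}$. As $t$ increases, $\sum_{a_i>1}u_{a_i}(t)$ decreases continuously from $r$ to $0$, and it equals $d_*$ at $t=1$. For the other $n-r$ indices, the maximizer is $1$ if $t<1$, is $0$ if $t>1$, and is arbitrary if $t=1$. So every $d\in[0,n]$ is reached. A value $d\le d_*$ is reached with $t\ge1$ and with those $n-r$ coordinates equal to zero. The last claim follows from $\varphi_a(1/(a+1))=a/(a+1)$.
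\end{proof}

\begin{remark}\label{re:polar}
Let $R=\max_ia_i$. The choice $t=1/R$ in \eqref{eq:dual} gives $U_{\mathbf a}(d)\le R^{-2}d+(1-R^{-2})n$. Thus \eqref{eq:main} implies \eqref{eq:ALWpolar}, even with $\sigma_1/\sigma_C(A)$ in place of $\kappa$.
\end{remark}

\subsection{Proof of the upper bounds}
We begin with a reduction for parts (a) and (b). The cone $AC$ is closed because $\sigma_C(A)>0$, and by \eqref{eq:var},
\[
 \delta(AC)=\E\max_{x\in C}\big\{2\ip{A^Tg}{x}-\|Ax\|^2\big\}.
\]
This depends on $A$ only through $A^TA$. After scaling and an orthogonal change of coordinates, we may assume that $\lambda=1$ and $A=\diag(\sigma_1,\dots,\sigma_n)$.

We may also assume that $\sigma_n>0$. Indeed, $A+\varepsilon I$ satisfies the same hypothesis for $\varepsilon\ge0$. The corresponding maximum lies in $[0,\|g\|^2]$ and is attained in the ball $\|x\|\le\|g\|$. Hence $\delta((A+\varepsilon I)C)\to\delta(AC)$ as $\varepsilon\downarrow0$, by dominated convergence, and the claimed bounds are continuous in the singular values.

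Write $\sigma^2=(\sigma_1^2,\dots,\sigma_n^2)$ and $q_i=\sigma_i^2-1$. Then $\delta(AC)=\Phi(\sigma^2,\sigma^2)$, and the hypothesis becomes
\begin{equation}\label{eq:q}
 \sum_iq_ix_i^2\ge0\qquad\text{for all }x\in C.
\end{equation}
The form in \eqref{eq:q} may be indefinite. In the proof of (a) we apply \eqref{eq:q} only to the mean of the maximizer. The fluctuations are handled by Lemma~\ref{le:deriv}(c) in the positive directions and by Lemma~\ref{le:deriv}(d) in the others.

\begin{proof}[Proof of Theorem~\ref{thm:A}(a)]
Fix $t>0$, and put $t_i=\max\{t,1/a_i\}$ and $c=\max\{t^2,1\}$. Then $t^2\le t_i^2\le c$, and $t_i^2=c$ if $\sigma_i\le1$. For $0\le s\le1$ define
\[
 w_i(s)=1+sq_i,\qquad
 v_i(s)=\begin{cases}
 \big((1-s)t_i+s\sigma_i\big)^2, & \sigma_i>1,\\
 (1-s)c+s\sigma_i^2, & \sigma_i\le1.
 \end{cases}
\]
These numbers are positive. The path starts at $v_i(0)=t_i^2$, $w(0)=\one$, and ends at $v(1)=w(1)=\sigma^2$. By convexity of the square and $c\ge1$, we have for all $i$
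\[
 v_i(s)\le(1-s)c+s\sigma_i^2\le c\,w_i(s).
\]
So Lemma~\ref{le:deriv}(d) applies along the whole path. By Lemma~\ref{le:deriv}(a), and by \eqref{eq:q} applied to $\mu\in C$,
\begin{align*}
 \frac{d}{ds}\Phi(v(s),w(s))
 &=\sum_i\big(\dot v_iN_i-q_iV_i\big)-\sum_iq_i\mu_i^2\\
 &\le\sum_i\big(\dot v_iN_i-q_iV_i\big).
\end{align*}

If $\sigma_i\le1$, then $q_i\le0$, and Lemma~\ref{le:deriv}(b) and (d) give
\[
 \dot v_iN_i-q_iV_i\le\big(\sigma_i^2-c+c(1-\sigma_i^2)\big)N_i=\sigma_i^2(1-c)N_i\le0.
\]
If $\sigma_i>1$, then $q_i>0$ and $\dot v_i=2(\sigma_i-t_i)\sqrt{v_i}$. With $y=\sqrt{v_i}\,N_i\ge0$, Lemma~\ref{le:deriv}(c) gives
\[
 \dot v_iN_i-q_iV_i\le2(\sigma_i-t_i)y-q_iy^2\le\frac{(\sigma_i-t_i)_+^2}{\sigma_i^2-1}.
\]

Integrate over $s$, and bound $\Phi(v(0),\one)$ by \eqref{eq:start}. By \eqref{eq:psi2}, the result is
\begin{equation}\label{eq:line}
\begin{aligned}
 \delta(AC)&\le t^2\delta(C)+\sum_i(t_i^2-t^2)+\sum_{\sigma_i>1}\frac{(\sigma_i-t_i)_+^2}{\sigma_i^2-1}\\
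 &=t^2\delta(C)+\sum_i\psi_{a_i}(t).
\end{aligned}
\end{equation}
Minimizing over $t$ and using Lemma~\ref{le:water} proves \eqref{eq:main}. The choice $t=\tau/\lambda\ge1$ proves \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}(b)]
Let $v=(0,\dots,0,\sigma_{k+1}^2,\dots,\sigma_n^2)$ and $t=\sigma_{k+\ell+1}$. Using \eqref{eq:lip}, \eqref{eq:q} and \eqref{eq:start} in turn,
\begin{align*}
 \Phi(\sigma^2,\sigma^2)&\le k+\Phi(v,\sigma^2)\le k+\Phi(v,\one)\\
 &\le k+t^2\ell+\sum_{i=k+1}^{k+\ell}(\sigma_i^2-t^2)
 =k+\sum_{i=k+1}^{k+\ell}\sigma_i^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}(c)]
Here we work with the original matrix $A$. If $y\in(AC)^\circ$, then $\Pi_C(A^Ty)=0$, and so $y=0$. The convex cone $AC$ is thus dense in $\R^p$, hence equal to $\R^p$. In particular, $AA^T$ is invertible.

Put $y=(AA^T)^{-1}Ag$ with $g$ standard Gaussian in $\R^n$. Then $A^Ty$ is the orthogonal projection of $g$ onto the row space of $A$, so $g-A^Ty$ is centred and independent of $A^Ty$. The function \eqref{eq:var} is convex, and Jensen's inequality gives
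\[
 \delta(C)\ge\E\|\Pi_C(A^Ty)\|^2\ge\lambda^2\E\|y\|^2=\lambda^2\sum_{i=1}^p\sigma_i^{-2}.\qedhere
\]
\end{proof}

\section{Ellipsoidal cones}\label{sec:ell}

\subsection{The statistical dimension}
Let $b_0,\dots,b_k$ be orthonormal and $u\in[0,1]^k$. The \emph{ellipsoidal cone} with axis $b_0$, directions $b_1,\dots,b_k$ and parameters $u$ is
\[
 E(u)=\Big\{\sum_{i=0}^kx_ib_i\ :\ x_0\ge0,\ \sum_{i=1}^k\frac{1-u_i}{u_i}\,x_i^2\le x_0^2\Big\}.
\]
If $u_i=0$, the corresponding term is omitted and we require $x_i=0$. See \cite{ST} for a survey of such cones. The following estimate extends the known one for circular cones \cite[Section 3]{ALMT}.

\begin{lemma}\label{le:ell}
We have
\[
 \sum_{i=1}^ku_i\le\delta(E(u))\le1+\sum_{i=1}^ku_i.
\]
If $Ab_0,\dots,Ab_k$ are nonzero and pairwise orthogonal, then $AE(u)$ is an ellipsoidal cone with parameters $\varphi_{a_i}(u_i)$, where $a_i=\|Ab_i\|/\|Ab_0\|$.
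\end{lemma}

\begin{proof}
A parameter $u_i=0$ contributes an orthogonal factor $\{0\}$, and a parameter $u_i=1$ contributes a line. For the estimate we may therefore assume $u\in(0,1)^k$ and work in $\R^{k+1}$.

On $E(u)$ we have $\|x\|^2\ge\sum_{i\ge1}x_i^2/u_i$. Remove the variance of the coordinate $x_0$ by means of \eqref{eq:lip}, and then drop the constraint. This gives
\[
 \delta(E(u))\le1+\E\max_{x\in\R^k}\sum_{i=1}^k\Big(2g_ix_i-\frac{x_i^2}{u_i}\Big)=1+\sum_{i=1}^ku_i.
\]
By Cauchy--Schwarz, $E(u)^\circ=-E(\one-u)$. The upper bound for this cone yields
\[
 \delta(E(u))=k+1-\delta(E(\one-u))\ge\sum_{i=1}^ku_i.
\]

In the orthonormal frame $Ab_i/\|Ab_i\|$, the image $AE(u)$ is described by the same inequality, with the $i$-th coefficient divided by $a_i^2$. The last claim follows, because $\varphi_a$ fixes $0$ and $1$ and satisfies $(1-\varphi_a(u))/\varphi_a(u)=a^{-2}(1-u)/u$.
\end{proof}

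\subsection{Proof of optimality}
Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $A^TA$ with $\|Ae_i\|=\sigma_i$. Their images are pairwise orthogonal.

\begin{proof}[Proof of Theorem~\ref{thm:B}(a)]
Replacing $A$ by $(A^TA)^{1/2}$ changes $AC$ only by an isometry, so we assume that $A$ is invertible. For $C\ne\{0\}$, apply Theorem~\ref{thm:A}(a) to $(A,C)$ with $\lambda=\sigma_n$, and to $(A^{-1},AC)$ with $\lambda=1/\sigma_1$. This shows that $(\delta(C),\delta(AC))\in\mathcal S_A$. The case $C=\{0\}$ is trivial.

Now let $(d,e)\in\mathcal S_A$. Passing to $A^{-1}$ exchanges the two coordinates, so we may assume $e\ge d$. Write $\mathbf a=\mathbf a^+$, so that $a_n=1$. Consider the continuous function $\sum_i\varphi_{a_i}(u_i)$ on the convex set $\{u\in[0,1]^n:\sum_iu_i=d\}$. It takes the value $d$ at a point with $u_1,\dots,u_{n-1}\in\{0,1\}$, and its maximum is $U_{\mathbf a}(d)\ge e$. Hence it equals $e$ at some point $u$.

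Let $C$ be the ellipsoidal cone with axis $e_n$, directions $e_1,\dots,e_{n-1}$ and parameters $u_1,\dots,u_{n-1}$. By Lemma~\ref{le:ell}, both $\delta(C)-d$ and $\delta(AC)-e$ lie in $[-u_n,1-u_n]\subseteq[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(b)]
We have $1\le r<n$ and $\sigma_r>\lambda\ge\sigma_{r+1}$. So the span of $e_r$ and $e_{r+1}$ contains a unit vector $b_0$ with $\|Ab_0\|=\lambda$. For $d\le d_*$, Lemma~\ref{le:water} gives a maximizer $u$ of \eqref{eq:U} supported on $\{1,\dots,r\}$. Let $C$ be the ellipsoidal cone with axis $b_0$, directions $e_1,\dots,e_{r-1}$ and parameters $u_1,\dots,u_{r-1}$.

The vectors $Ab_0,Ae_1,\dots,Ae_{r-1}$ are orthogonal and have length at least $\lambda$. As $b_0\in C$, it follows that $\sigma_C(A)=\lambda$. Lemma~\ref{le:ell} gives
\[
 \delta(C)-d\in[-u_r,\,1-u_r],\qquad
 \delta(AC)-U_{\mathbf a}(d)\in[-\varphi_{a_r}(u_r),\,1-\varphi_{a_r}(u_r)].
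\]
This proves the first claim.

For the second, put $\alpha_i=\sigma_i/\lambda$ and $S=\sum_{i=r+1}^{r+\ell}\alpha_i^2$. The cone just constructed, for $d=d_*$, has $\delta(C)\le\ell+1$ and $\delta(AC)\ge U_{\mathbf a}(d_*)-1\ge r/2-1$. Define a second ellipsoidal cone $C'$ with axis $e_1$. Its directions are the $e_i$ with $r<i\le r+\ell$ and $\sigma_i>0$, and its parameters are
\[
 u_i=\frac{\alpha_1^2-1}{\alpha_1^2-\alpha_i^2}\in[1/2,1].
\]
The defining inequality of $C'$ is $\sum_i(1-\alpha_i^2)x_i^2\le(\alpha_1^2-1)x_1^2$, with the sum taken over these directions. It says that $\|Ax\|\ge\lambda\|x\|$. Substitution shows that $\varphi_{\alpha_i/\alpha_1}(u_i)=\alpha_i^2u_i$. Lemma~\ref{le:ell} thus gives $\delta(C')\le\ell+1$ and $\delta(AC')\ge S/2$. The larger of $\delta(AC)$ and $\delta(AC')$ is at least $(r+S)/4-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(c)]
Let $C$ be the ellipsoidal cone with axis $e_n$, directions $e_1,\dots,e_p$ and parameters $u_i=\lambda^2/\sigma_i^2$. The bound on $\delta(C)$ follows from Lemma~\ref{le:ell}. For $y\in\R^p$, write $A^Ty=\sum_{i\le p}\xi_ie_i$, so that $\sum_iu_i\xi_i^2=\lambda^2\|y\|^2$. The point
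\[
 x=\sum_{i\le p}u_i\xi_ie_i+\Big(\sum_{i\le p}u_i(1-u_i)\xi_i^2\Big)^{1/2}e_n
\]
belongs to $C$ and satisfies $\ip{A^Ty}{x}=\|x\|^2=\lambda^2\|y\|^2$. By \eqref{eq:var}, $\|\Pi_C(A^Ty)\|\ge\lambda\|y\|$.
\end{proof}

\begin{remark}\label{re:proj}
Let $Q_m$ consist of $m$ rows of a Haar orthogonal matrix, and let $\kappa(Q_mA)$ be the ratio of the largest to the $m$-th singular value of $Q_mA$. The second inequality in \cite[Theorem B]{ALW} states that, for $\eta\in(0,1)$,
\[
 \delta(AC)\le\E[\kappa(Q_mA)^2]\,\delta(C)+(n-m)\eta
 \qquad\text{if }m\ge\delta(C)+2\sqrt{m\log(2/\eta)}.
\]
Take $n=40$, $m=10$, $\eta=1/2$ and $A=\diag(1,\dots,1,\varepsilon)$. Let $C$ have axis $e_n$ and $39$ parameters equal to $1/39$. Then $\delta(C)\le2$, so the hypothesis holds. With $\xi=Q_me_n$ we have $(Q_mA)(Q_mA)^T=I-(1-\varepsilon^2)\xi\xi^T$. Since $\|\xi\|^2$ has the beta distribution with parameters $m/2$ and $(n-m)/2$,
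\[
 \E[\kappa(Q_mA)^2]\le\E\frac1{1-\|\xi\|^2}=\frac{n-2}{n-m-2}=\frac{19}{14}.
\]
The stated bound is therefore below $18$. But $\delta(AC)\ge39\,\varphi_{1/\varepsilon}(1/39)$, which tends to $39$ as $\varepsilon\to0$. This example does not address the version of that theorem for Renegar's condition number.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Composite regularizers}
\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Let $K=\Desc(f,x_0)$, which we may assume to be nonzero. Put $A=(D^TD)^{-1/2}$ and $C=A^{-1}K\subseteq\R^n$. The cone $C$ is isometric to $DK$, and $DK\subseteq\Desc(h,Dx_0)$ by the definition of the descent cone. Thus $\delta(C)\le\min\{n,\delta(h,Dx_0)\}$. The singular values of $A$ are the numbers $1/s_i$, and $\sigma_C(A)\ge1/L$. The bound follows from Theorem~\ref{thm:A}(a), since $U_{\mathbf a}$ is increasing.

Now let $p=n$ and $L=s_1$. Theorem~\ref{thm:B}(a) applies to the matrix $D^{-1}$ and the point $(d,U_{\mathbf a}(d))$. This point lies in $\mathcal S_{D^{-1}}$, because every function of the form \eqref{eq:U} dominates the identity. For the resulting cone $C$, set $h(y)=\operatorname{dist}(y-Dx_0,C)$. Then $\Desc(h,Dx_0)=C$ and $\Desc(f,x_0)=D^{-1}C$.
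\end{proof}

\subsection{Finite differences}
\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Put $\Delta=\pi/(2n+1)$ and $\theta_k=(k-\frac12)\Delta$ for $1\le k\le n$. The vector $(\cos((2j-1)\theta_k))_{j\le n}$ is an eigenvector of $D^TD$ with eigenvalue $4\sin^2\theta_k$. We apply Corollary~\ref{cor:reg} with $L=2$, so that $a_k=1/\sin\theta_k$ after reordering. Taking $t=1/\sin\beta$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:tv}
 \delta(f,x_0)\le t^2\delta(h,Dx_0)+\sum_{k=1}^nG(\theta_k),\qquad
 G(\theta)=\frac{(1-t\sin\theta)_+^2}{\cos^2\theta}.
\end{equation}
The function $G$ is continuously differentiable on $[0,\pi/2)$ and vanishes for $\theta\ge\beta$. For $\theta<\beta$, with $\xi=t-\sin\theta$ and $\zeta=1-t\sin\theta$,
\[
 G''(\theta)=\frac{2(\xi^2-\xi\zeta\sin\theta+\zeta^2)}{\cos^4\theta}\ge0.
\]
So $G$ is convex, and the midpoint rule underestimates its integral:
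\begin{align*}
 \Delta\sum_{k=1}^nG(\theta_k)\le\int_0^\beta G(\theta)\,d\theta
 &=\Big[(1+t^2)\tan\theta-\frac{2t}{\cos\theta}-t^2\theta\Big]_0^\beta\\
 &=\tan\frac\beta2-t^2(\beta-\sin\beta).
\end{align*}
Inserting this into \eqref{eq:tv} proves the implication.

For sharpness, let $e_k$ be the right singular vector of $D^{-1}$ with singular value $a_k/2$. Let $C$ be the ellipsoidal cone with axis $e_n$, directions $e_1,\dots,e_{n-1}$ and parameters $u_k=u_{a_k}(t)$. By \eqref{eq:psi},
\[
 u_k=\frac{\sin\theta_k\,(\sin\beta-\sin\theta_k)_+}{\cos^2\theta_k},\qquad
 \varphi_{a_k}(u_k)=\frac{(1-t\sin\theta_k)_+}{\cos^2\theta_k}.
\]
As functions of the angle, these expressions are continuous and supported on $[0,\beta]$. Their integrals are $\beta-\sin\beta$ and $\tan(\beta/2)$, respectively. By Lemma~\ref{le:ell}, the cone $D^{-1}C$ has parameters $\varphi_{\rho a_k}(u_k)$, where $\rho=\sin\theta_n\to1$. Since $\rho^2\varphi_a\le\varphi_{\rho a}\le\varphi_a$, Lemma~\ref{le:ell} and the convergence of Riemann sums give
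\[
 \Delta\,\delta(C)\to\beta-\sin\beta,\qquad\Delta\,\delta(D^{-1}C)\to\tan\frac\beta2.
\]
The function $h(y)=\operatorname{dist}(y-Dx_0,C)$ has the required properties.
\end{proof}

\end{document}
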